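# Learning Influence Functions When the Seeds Are Lost Too

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for learning influence functions from incomplete cascades allow each activation to be recorded only with probability $r$, but assume that the seeds are always recorded. We ask what happens when seeds are lost like all other nodes. We show that the Discrete-Time Independent Cascade (DIC), Discrete-Time Linear Threshold (DLT) and Continuous-Time Independent Cascade (CIC) models remain properly PAC learnable under every seed distribution. For $n$ nodes and error $\varepsilon$, the optimal sample complexity is $\Theta(n/\varepsilon^2)$ if $1/2\le r<1$, and $\tilde\Theta(n/\varepsilon^{2(1-r)/r})$ if $r<1/2$. On acyclic graphs, we give efficient algorithms with smaller exponents. For the DIC model with probabilities bounded away from 0 and 1, the optimal exponent of $1/\varepsilon$ is $\Theta(\sqrt{\log(1/r)/r})$ as $r\to0$. For the DLT model, it is 2 for every $r<1$.

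## 1 Introduction

A rumor, a product or an infection starts with a few individuals, the *seeds*, and spreads along the edges of a network. The *influence function* gives, for each seed set, the probability that each node is eventually reached [11]. Since this function is rarely known in advance, it has to be learned from records of past cascades.

Du et al. [5] learn influence functions by representing them as coverage functions, and Narasimhan et al. [15] prove PAC learnability under several diffusion models. He, Xu, Kempe and Liu [10] address the fact that real records are incomplete. In their model, each activation is recorded independently with probability $r$, the *retention rate*. For the DIC and DLT models with weights bounded away from 0 and 1, they show that $\tilde O(n^3m/(\varepsilon^2r^4))$ cascades suffice on a graph with $n$ nodes and $m$ edges.

Their model makes one exception: seeds are never lost. Yet a sampled feed has no reason to spare the first posts on a topic. Removing the exception changes the nature of the problem. Losing other nodes adds noise to the *value* of the influence function, whereas losing seeds corrupts its *argument*. A learner who trusts the recorded seeds will credit them with the work of the unrecorded ones.

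In this paper, we ask whether influence functions can be learned without this exception, and at what cost. They can, for every fixed $r>0$ and every seed distribution. However, $r$ now enters the *exponent* of the sample complexity. Let $\alpha(r)$ be the best exponent for which $\mathrm{poly}(n)\cdot\varepsilon^{-\alpha(r)}$ cascades suffice. We prove both the upper and the lower bound in each row of the following table.

| Networks | $\alpha(r)$ for $0<r<1$ |
|---|---|
| DIC, DLT or CIC | $2\max\{1,(1-r)/r\}$ |
| DIC, acyclic | $2\max\{1,(1-r)/r\}$ |
| DIC, probabilities in $[1/3,2/3]$ | $2\max\{1,(1-r)/r\}$ |
| DIC, acyclic *and* probabilities in $[\lambda,1-\lambda]$ | $\Theta\big(\sqrt{\log(1/r)/r}\big)$ as $r\to0$ |
| DLT, acyclic | $2$ |

In the first three rows, the optimal dependence on $n$ is linear. In the last two, our algorithms run in polynomial time and learn the whole distribution of the cascade, including its co-activation patterns.

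The closest technical work is on *lossy population recovery*, the problem of estimating point probabilities of a distribution from randomly erased samples. It was introduced by Dvir et al. [6] and solved in polynomial time by Moitra and Saks [14]. Polyanskiy, Suresh and Wu [16] showed that its sample exponent is $2\max\{1,(1-r)/r\}$; see also the independent work of De et al. [4]. Flammia and O'Donnell [7] note that the same estimators handle one-sided loss. Our first three rows use the estimator and the extremal function of [16]. What we add is a reduction from learning influence functions that preserves the exponent, and networks on which the rest of the cascade does not help the learner. We know of no earlier counterpart to the exponent in the fourth row.

Corrupted inputs have also been studied for conjunctions [9] and for linear regression [3, 12], and our algorithm for the last row adapts the regression methods. For diffusion models, Lokhov [13], Wilinski and Lokhov [18] and Goel et al. [8] develop practical methods for hidden nodes or noisy observations. Chen et al. [2] prove guarantees for timed cascades with independently chosen, observed seeds. To our knowledge, no distribution-free guarantee was known for missing seeds.

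## 2 Preliminaries

### 2.1 Models of Diffusion and Lost Seeds

**Diffusion Model.** The network is a known directed graph on a set $V$ of $n$ nodes, with unknown edge parameters $w_{uv}$. We write $N(v)$ for the in-neighbors of $v$. A seed set $S$ starts active and produces a random final active set $A\supseteq S$, whose distribution is $\Delta_S$.

- **DIC model.** Each edge $(u,v)$ is live independently with probability $w_{uv}$, and $A$ is the set reachable from $S$ along live edges. The instance is *$\lambda$-bounded* if all $w_{uv}\in[\lambda,1-\lambda]$.
- **DLT model.** The weights entering each node are nonnegative and sum to at most 1. A node becomes active once the weight from its active in-neighbors reaches its threshold. The thresholds are independent and uniform in $[0,1]$.
- **CIC model.** Each edge has an independent random delay with parameter $w_{uv}$, and $A$ is the set of nodes within total delay $\tau$ of $S$. Our lower bounds use exponential delays.

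The influence function is $F=(F_v)_{v\in V}$, where $F_v(S)=\Pr_{A\sim\Delta_S}[v\in A]$. In all three models, there is a random set $R_v\ni v$, consisting of the nodes that would activate $v$, whose distribution does not depend on $S$ and which satisfies [5, 11]
$$1-F_v(S)=\Pr[R_v\cap S=\emptyset].\tag{1}$$

**Cascades with Lost Seeds.** To *thin* a set at rate $r$ is to keep each element independently with probability $r$. A cascade is generated by drawing $S$ from an unknown distribution $\mathcal P$ and then drawing $A\sim\Delta_S$. Let $W$ be an independent thinning of $V$ at a known rate $r\in(0,1)$. The learner observes only
$$(\tilde S,\tilde A)=(S\cap W,\ A\cap W).$$
Thus, it knows which recorded nodes were seeds, but it sees neither $W$ nor any activation times. The model of [10] differs only in that seeds are never dropped.

### 2.2 Objective Functions and Learning Goals

Let $F^*$ be the true influence function. As in [10, 15], we measure the excess squared loss of a hypothesis $F$, which equals
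$$\mathcal E(F)=\frac1n\sum_{v\in V}\mathbb E_{S\sim\mathcal P}\big[(F_v(S)-F_v^*(S))^2\big].$$
The hypothesis is therefore evaluated on *complete* seed sets.

**PAC Learnability and the Sample Exponent.** An algorithm *$(\varepsilon,\delta)$-learns* a class if, for every member of the class and every $\mathcal P$, it outputs $F$ with $\mathcal E(F)\le\varepsilon$ with probability at least $1-\delta$. It is *proper* if $F$ belongs to the class. The exponent $\alpha(r)$ is the infimum of all $\alpha$ such that $\mathrm{poly}(n)\cdot\varepsilon^{-\alpha}$ independent cascades suffice for $\delta=1/10$. The polynomial may depend on $r$ and $\lambda$. Logarithms are natural, and we write
$$\kappa=\max\Big\{1,\frac{1-r}{r}\Big\},\qquad \gamma=\sqrt{\frac{\log(1/r)}{r}}.$$

## 3 Proper PAC Learning with Lost Seeds

The following two theorems determine the sample complexity on general graphs.

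**Theorem 1.** *Any class of influence functions satisfying (1), and in particular any class of DIC, DLT or CIC influence functions, can be properly $(\varepsilon,\delta)$-learned from*
$$O\big((13/\varepsilon)^{2\kappa}\,(n+\log(1/\delta))\big)$$
*cascades with lost seeds.*

**Theorem 2.** *Fix $r\in(0,1)$ and one of the following classes: DIC on acyclic graphs, $\frac13$-bounded DIC, DLT, or CIC. There is a $c=c(r)>0$ such that for all sufficiently small $\varepsilon$ and all $n\ge\log^4(1/\varepsilon)$, the following holds on some $n$-node graph. Every $(\varepsilon,1/10)$-learner, proper or not, needs at least*

- *$cn/\varepsilon^2$ cascades if $r\ge1/2$;*
- *$cn/(\varepsilon\log^3(1/\varepsilon))^{2\kappa}$ cascades if $r<1/2$.*

A learner who sees all seeds can thin them itself. Hence, for $r\ge1/2$, Theorem 1 improves the bound of [10] while using less information. For $r<1/2$, Theorem 2 shows that their $\varepsilon^{-2}$ rate depends on protecting the seeds. We describe the ideas here and give the proofs in Appendix A.

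For the upper bound, we never try to guess which seeds are missing. Instead, we estimate the loss of each hypothesis directly. By (1), $1-F_v$ is a mixture of indicators $\mathbf 1\{S\cap T=\emptyset\}$, and these indicators are closed under multiplication. Up to an additive constant, the squared loss is therefore a linear combination of the probabilities
$$p(T)=\Pr[S\cap T=\emptyset],\qquad p_v(T)=\Pr[S\cap T=\emptyset,\ v\notin A],\tag{2}$$
with coefficients of total absolute value at most 3. Each is the probability that some count is zero, and we observe a thinned copy of that count. Population recovery solves exactly this estimation problem.

For the lower bound, we use networks in which a cascade either does not spread at all or takes over a fixed core. A weak seed starts an outbreak with an unknown probability, but it is usually accompanied by strong seeds, which always start one. The learner can see how often there is no outbreak. To infer the unknown probability, it must also know how often the weak seed was *alone*, and the loss of seeds conceals this.

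## 4 Efficient Learning on Acyclic Graphs

The learner of Theorem 1 is not computationally efficient. Moreover, the hard DIC instances of Theorem 2 use either cycles or edges that never fail. When both are excluded, there is an efficient algorithm, and the optimal exponent changes.

**Theorem 3.** *For every $\lambda\in(0,1/2)$, there are $C,r_0>0$ such that the following holds for all $r\le r_0$ and the $\lambda$-bounded DIC model on acyclic graphs.*

*(a) The class can be properly $(\varepsilon,\delta)$-learned from $(2n/\varepsilon)^{C\gamma}\log(2/\delta)$ cascades with lost seeds, in polynomial time for fixed $r$ and $\lambda$.*

*(b) For all sufficiently small $\varepsilon$, every $(\varepsilon,1/10)$-learner needs at least $\varepsilon^{-\gamma/100}$ cascades, even on a star with $O_r(\log(1/\varepsilon))$ nodes.*

**Theorem 4.** *The DLT model on acyclic graphs can be properly $(\varepsilon,\delta)$-learned in polynomial time from $O(n^4r^{-3}\varepsilon^{-2}\log(2n/\delta))$ cascades with lost seeds. For fixed $r<1$ and $\delta=1/10$, even a single edge requires $\Omega(\varepsilon^{-2})$ cascades.*

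Both algorithms achieve the stronger guarantee $\mathbb E_S[\mathrm{TV}(\Delta_S,\Delta_S^*)^2]\le\varepsilon$, where TV is total variation distance. The theorems also separate the two models: on acyclic graphs, $\mathrm{poly}(n,1/\varepsilon,1/r)$ cascades suffice for DLT but not for DIC. The proofs are in Appendix B; here we explain the origin of $\gamma$.

**A Damped Convex Loss.** Fix a node $v$ and let $X=A\cap N(v)$. Put $\theta_u=-\log(1-w_{uv})$ and $\theta(X)=\sum_{u\in X}\theta_u$. If $v$ is not a seed, it stays inactive with probability $e^{-\theta^*(X)}$. For a damping factor $\rho=1-s$ and a cutoff $k$, we minimize
$$\Phi(\theta)=\mathbb E\Big[\rho^{|X|}\,\mathbf 1\{|X|\le k\}\,\Big(\mathbf 1\{v\notin A\}\,e^{\theta(X)}-\mathbf 1\{v\notin S\}\,\theta(X)\Big)\Big].\tag{3}$$
As in interaction screening [17], the exponential cancels the true conditional probability. Consequently, $\theta^*$ minimizes $\Phi$ for every $s$, and we may choose $s$ to make $\Phi$ easy to estimate.

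**Handling Lost Activations.** The two terms of (3) favor opposite choices. The second term ranges over cascades in which $X$ may be arbitrarily large. Estimating it from thinned data costs an exponent of order $s/r$. The first term ranges only over cascades in which $v$ stays inactive. There, $|X|$ has geometric tails, and any bounded statistic can be estimated with exponent $O(\log(1/r))$. However, we must take $k\approx\log(n/\varepsilon)/s$, and the size of $e^{\theta(X)}$ then raises this exponent to order $\log(1/r)/s$.

The two costs balance at $s=\sqrt{r\log(1/r)}$, where both equal $\gamma$. Part (b) shows that no method can improve on this balance.

## 5 Model Extensions

Seeds and other activations may be recorded at different rates. On general graphs, the exponent in Theorem 1 is governed by the seeds alone. The proof is in Appendix C.

**Theorem 5.** *Suppose that seeds are retained with probability $r$, and other activations with a known probability $r_1\in(0,1]$. Then Theorem 1 holds with $O(r_1^{-2}(21/\varepsilon)^{2\kappa}(n+\log(1/\delta)))$ cascades. The lower bounds of Theorem 2 for acyclic DIC and for CIC hold for every $r_1$, including $r_1=1$.*

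## 6 Conclusion and Future Work

Influence functions can be learned even when no recorded seed set can be trusted to be complete. The $\varepsilon^{-2}$ rate survives as long as at least half of the seeds are retained. Below that point, the cost depends on both the diffusion model and the network.

We have not determined the leading constant of the exponent in Theorem 3, or its dependence on $\lambda$. Our DLT instances with cycles have incoming weights summing to exactly 1, so the exponent for cyclic DLT networks whose sums are bounded away from 1 also remains open. Finally, our lower bounds vary the seed distribution together with the weights. It would be interesting to know how much a known seed distribution helps.

## A Proofs for Section 3

We identify a signed measure on $\{0,1,2,\dots\}$ with its generating function $f(z)=\sum_K f_Kz^K$, and write $\|f\|_1=\sum_K|f_K|$. Thinning replaces $K$ by $\mathrm{Bin}(K,r)$, and hence $f$ by $\tilde f(x)=f(1-r+rx)$.

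Let $\sigma(z)=(1+z)/(1-z)$. For $0<r\le1$, let $D_r$ be the closed disc with diameter $[1-2r,1]$, with the point 1 removed. Then
$$z\in D_r\iff \operatorname{Re}\sigma(z)\ge(1-r)/r.\tag{4}$$

We also use the squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It satisfies $\mathrm{TV}^2\le H^2\le\sum(P-Q)^2/Q$, is subadditive over products, and does not increase under randomized maps.

### A.1 Proof of Theorem 1

The case $\rho=0$ of the next lemma is due to [16], whose proof we follow. General $\rho$ is needed in Appendix B.

**Lemma 6.** *Let $\rho\in[0,1)$, $\zeta\in(0,1)$ and $\kappa_\rho=\max\{1,\frac{1-r}{r}\cdot\frac{1-\rho}{1+\rho}\}$. There is a function $\psi:\{0,\dots,n\}\to\mathbb R$, given by a linear program with $O(n)$ variables and constraints, such that $\|\psi\|_\infty\le\zeta^{1-\kappa_\rho}$ and*
$$|\mathbb E\,\psi(\mathrm{Bin}(K,r))-\rho^K|\le\zeta\quad\text{for all }0\le K\le n,$$
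*where $0^0=1$.*

*Proof.* Let $t=\zeta^{\kappa_\rho}$. By linear programming duality,
$$\min_\psi\Big(\max_K|\mathbb E\,\psi(\mathrm{Bin}(K,r))-\rho^K|+t\|\psi\|_\infty\Big)=\max\{f(\rho):\|f\|_1\le1,\ \|\tilde f\|_1\le t\},$$
where $f$ ranges over real polynomials of degree at most $n$. It suffices to bound the right side by $\zeta$.

A feasible $f$ has $|f|\le1$ on the unit disc and $|f|\le t$ on $D_r$. If $\kappa_\rho=1$, then $\rho\in D_r$ by (4), so $|f(\rho)|\le t=\zeta$. Otherwise, apply Hadamard's three-lines theorem to $f\circ\sigma^{-1}$ on the strip $0\le\operatorname{Re}\sigma\le(1-r)/r$. It gives $|f(\rho)|\le t^{\sigma(\rho)r/(1-r)}=t^{1/\kappa_\rho}=\zeta$. ∎

For a hypothesis $F$, let $R_v,R_v'$ be independent copies of its random sets from (1). Using the probabilities (2), define
$$L(F)=\frac1n\sum_v\Big(\mathbb E\,p(R_v\cup R_v')-2\,\mathbb E\,p_v(R_v)\Big).$$
The summand for $v$ equals $\mathbb E_S[(1-F_v)^2-2(1-F_v)(1-F_v^*)]$. Hence $L(F)-L(F^*)=\mathcal E(F)$.

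We have $p(T)=\Pr[K=0]$ for $K=|S\cap T|$. Likewise, $p_v(T)=\Pr[K=0]$ for $K=|(S\cap T)\cup(A\cap\{v\})|$. In both cases, the same count computed from $(\tilde S,\tilde A)$ has distribution $\mathrm{Bin}(K,r)$ given $(S,A)$.

Take $\psi$ from Lemma 6 with $\rho=0$ and $\zeta=\varepsilon/13$. Estimate each probability by averaging $\psi$ of the observed count over the $M$ cascades. The bias is at most $\zeta$. By Hoeffding's inequality, an estimate deviates from its mean by more than $\zeta$ with probability at most $2\exp(-M\zeta^{2\kappa}/2)$. Therefore, if
$$M\ge2\zeta^{-2\kappa}\log\big(2^{n+1}(n+1)/\delta\big),$$
then with probability at least $1-\delta$, all $(n+1)2^n$ estimates are accurate to within $2\zeta$.

Substituting the estimates into $L$ gives a function $\hat L$ with $|\hat L(F)-L(F)|\le6\zeta$ for all $F$ simultaneously. Output a member of the class whose value of $\hat L$ is within $\zeta$ of the infimum. Its error is at most $13\zeta=\varepsilon$. ∎

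### A.2 Proof of Theorem 2

Implied constants in this subsection depend on $r$. We first construct two distributions for the number of strong seeds, adapting the extremal function of [16].

**Lemma 7.** *Let $\eta>0$ be sufficiently small, and put $\ell=\log(1/\eta)$ and $r'=r+1/\ell$. There are nonnegative measures $Q_0,Q_1$ on $\{0,1,\dots\}$, each of mass $1-\eta$, that give mass $\eta$ and $2\eta$, respectively, to 0. Their thinnings at rate $r'$ satisfy*
$$\chi:=\sum_j\frac{(\tilde Q_1(j)-\tilde Q_0(j))^2}{\tilde Q_0(j)}=\begin{cases}O(\eta^2)&\text{if }r\ge1/2,\\ O((\eta\ell^3)^{2\kappa})&\text{if }r<1/2.\end{cases}$$

*Proof.* For $r\ge1/2$, put all remaining mass of both measures on 1. The thinned measures differ by $\eta r'$ at each of 0 and 1, and $\tilde Q_0$ has mass $\Omega(1)$ at both points.

For $r<1/2$, let $p=\ell^{-2}$, and set $Q_0(K)=(1-2\eta)p(1-p)^{K-1}$ for $K\ge1$. With $\nu=1-1/\ell$ and $L=\ell-3\log\ell$, define $Q_1=Q_0+f$, where
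$$f(z)=\ell^{-3}(1-z)\exp(-L\,\sigma(\nu z)).$$
Then $f(0)=\eta$ and $f(1)=0$, so $Q_1$ has the required total mass and mass at 0. On $|z|<1/\nu$, we have $|f|\le3\ell^{-3}$. Cauchy's estimate gives $|f_K|\le3\ell^{-3}\nu^K\le Q_0(K)$ for $K\ge1$. Hence $Q_1\ge0$.

Now let $|x|\le1+1/\ell$ and $z=1-r'+r'x$. The point $\nu z$ lies in the disc with diameter
$$[\nu(1-2r'-r'/\ell),\ \nu(1+r'/\ell)]\subset[1-2r-4/\ell,\ 1).$$
By (4), $\operatorname{Re}\sigma(\nu z)\ge\frac1{r+2/\ell}-1\ge\kappa-\frac{2}{r^2\ell}$. Since $e^{-L}=\eta\ell^3$, Cauchy's estimate yields
$$|\tilde Q_1(j)-\tilde Q_0(j)|=O\big(\ell^{-3}(\eta\ell^3)^\kappa\big)\,(1+1/\ell)^{-j}.$$

A geometric variable on $\{0,1,\dots\}$ with parameter $p$ thins to one with parameter $p'=p/(p+r'(1-p))\in[p,p/r']$. Thus, for large $\ell$,
$$\tilde Q_0(j)\ge(1-2\eta)(1-r')p'(1-p')^j\ge\tfrac14\ell^{-2}(1+1/\ell)^{-j}.$$
Summing over $j$ gives $\chi=O(\ell^{-3}(\eta\ell^3)^{2\kappa})$, which proves the lemma. ∎

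**The networks.** Let $k=\lfloor n/3\rfloor$, and fix disjoint sets $B=\{b_1,\dots,b_k\}$ and $C=\{c_1,\dots,c_k\}$ of weak and strong seeds. Given $a_1,\dots,a_k\in\{1/2,2/3\}$, we want a network with a core $O$, where $|O\setminus B|\ge n/3$, that behaves as follows.

> (∗) For $S=\{b_i\}\cup X$ with $X\subseteq C$, either $A=S\cup O$ (an *outbreak*) or $A=S$. An outbreak has probability 1 if $X\ne\emptyset$, and probability $a_i$ if $X=\emptyset$.

- *Acyclic DIC.* Let $O=V\setminus(B\cup C)$ and fix $o\in O$. Give each edge $(b_i,o)$ probability $a_i$. Add edges of probability 1 from each node of $C$ to $o$, and from $o$ to the rest of $O$.
- *CIC.* Use the same tree. Choose the rate of $(b_i,o)$ so that its delay is at most $\tau$ with probability $a_i$, and make all other rates very large.
- *$\frac13$-bounded DIC.* Let $O=V\setminus B$ be a complete directed graph with all probabilities $1/2$. Add the edges $(b_i,c_i)$ with probabilities $a_i$.
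- *DLT.* Let $O=V$, and arrange $V\setminus B$ in a directed cycle. If $c_i^-$ is the predecessor of $c_i$, give the edges $(c_i^-,b_i)$, $(b_i,c_i)$ and $(c_i^-,c_i)$ weights $1$, $a_i$ and $1-a_i$. All other cycle edges have weight 1. Any active cycle node then activates the whole graph.

The first and last networks satisfy (∗) exactly. In the other two, a cascade can be coupled with one satisfying (∗), except with some probability $\xi$. For CIC, $\xi$ can be made arbitrarily small. For bounded DIC, $\xi\le n^2(3/4)^{|O|-2}$, because (∗) holds whenever every ordered pair in $O$ is joined by a live two-edge path.

We may assume $M\le n\varepsilon^{-2\kappa}$. Since $n\ge\log^4(1/\varepsilon)$ and $\varepsilon$ is small, we then have $(M+1)\xi\le1/200$. We analyze cascades satisfying (∗) and account for $\xi$ at the end.

**The instances.** Let $\eta=1100\varepsilon$. For $\omega\in\{0,1\}^k$, set $a_i=1/2$ if $\omega_i=0$, and $a_i=2/3$ if $\omega_i=1$. The seed distribution is as follows.

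1. Choose $i$ uniformly from $\{1,\dots,k\}$.
2. Draw $K$ from $Q_{\omega_i}$ with an additional mass $\eta$ placed at 0.
3. Make $K$ independent uniform draws from $C$, let $X$ be the set of nodes drawn, and put $S=\{b_i\}\cup X$.

Given $i$, the probability of no outbreak is $\eta$ for either value of $\omega_i$, since $2\eta\cdot\frac12=3\eta\cdot\frac13$. The distribution of $K$ restricted to outbreaks is $Q_{\omega_i}$.

**Neighboring instances are close.** Let $Y$ indicate an outbreak, and let $J$ be the number of the $K$ draws that fall in the retained set $W$. Given $(i,W,Y,J)$, these $J$ draws are independent and uniform in $W\cap C$. The observation is therefore a randomized function of $(i,W,Y,J)$, and this function does not depend on $\omega$.

Given $W$ and $K$, we have $J\sim\mathrm{Bin}(K,\pi)$ with $\pi=|W\cap C|/k$. If $\pi\le r'$, this is a further thinning of $\mathrm{Bin}(K,r')$. By Hoeffding's inequality, $\Pr[\pi>r']\le e^{-2k/\ell^2}\le\eta^{2\kappa}$. Hence, if two vectors $\omega$ differ in one coordinate, their observation distributions satisfy
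$$H^2\le(\chi+2\eta^{2\kappa})/k.$$
If $M$ is below the bound in the theorem and $c$ is small enough, their $M$-sample distributions are within total variation distance $1/4$.

**The error.** We finish with Assouad's argument. Choose $\omega$ uniformly. From the learner's output $F$, guess $\omega_i=1$ exactly when the average of $F_v(\{b_i\})$ over $v\in O\setminus B$ exceeds $7/12$. Each guess is wrong with probability at least $3/8$. So, with probability at least $1/6$, at least $k/4$ guesses are wrong. For the actual networks, this probability is at least $1/6-M\xi>1/10$.

A wrong guess means that the average is off by at least $1/12-\xi\ge1/13$. The seed set $\{b_i\}$ has probability at least $2\eta/k$. By Jensen's inequality, $k/4$ wrong guesses imply
$$\mathcal E(F)\ge\frac k4\cdot\frac{2\eta}{k}\cdot\frac13\cdot\frac1{169}=\frac{\eta}{1014}>\varepsilon.$$
Thus, for some $\omega$, the learner fails with probability greater than $1/10$. ∎

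## B Proofs for Section 4

On an acyclic graph, a cascade can be generated in topological order. A non-seed node $v$ whose active in-neighbors form the set $X$ becomes active with probability $q_v(X)$. This probability is $1-\prod_{u\in X}(1-w_{uv})$ under DIC and $\sum_{u\in X}w_{uv}$ under DLT. For a hypothesis with probabilities $q_v$, define
$$e_v=\mathbb E\big[\mathbf 1\{v\notin S\}\,(q_v(X)-q_v^*(X))^2\big],\qquad X=A\cap N(v),$$
where the expectation is under the true model.

**Lemma 8.** $\ \mathcal E(F)\le\mathbb E_S[\mathrm{TV}(\Delta_S,\Delta_S^*)^2]\le n\sum_v e_v$.

*Proof.* The first inequality holds because total variation distance bounds the difference of each marginal. For the second, generate both cascades in topological order, using a shared uniform random number at each node. Given $S$, they first disagree at $v$ with probability at most $\mathbb E[\mathbf 1\{v\notin S\}\,|q_v(X)-q_v^*(X)|\mid S]$. Sum over $v$, square, and apply the Cauchy–Schwarz and Jensen inequalities. ∎

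### B.1 Proof of Theorem 3(a)

Implied constants in this subsection depend only on $\lambda$. Write $X^{(z)}$ for the thinning of $X$ at rate $z$. The next lemma inverts thinning for an arbitrary bounded statistic, with a bias that geometric tails can absorb. Mapping a disc into a thin neighborhood of $[0,1]$ is a device from Barvinok's interpolation method [1].

**Lemma 9.** *For $\beta\in(0,1/2)$, there are an integer $\ell=O(\log(1/\beta))$, rates $z_0,\dots,z_\ell\in[0,r]$, and reals $\Lambda_0,\dots,\Lambda_\ell$ with $\sum_j|\Lambda_j|\le(2e/r)^\ell$, such that for every finite set $X$ and every $\phi:2^X\to[-1,1]$,*
$$\Big|\phi(X)-\sum_j\Lambda_j\,\mathbb E\,\phi(X^{(z_j)})\Big|\le\beta\,(1-\lambda)^{-|X|}.$$

*Proof.* Let $h(z)=\sum_{T\subseteq X}\phi(T)z^{|T|}(1-z)^{|X\setminus T|}$. Then $h(z)=\mathbb E\,\phi(X^{(z)})$ on $[0,1]$, and $|h(z)|\le(|z|+|1-z|)^{|X|}$ for all complex $z$. Put $a=\lambda/6$ and
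$$\varphi(x)=-a\log\big(1-(1-e^{-1/a})x\big),\qquad b=\frac{1-e^{-1-1/a}}{1-e^{-1/a}}>1.$$
The function $\varphi$ is increasing and convex on $[0,1]$, and fixes 0 and 1. So $0\le\varphi(x)\le x$ on that interval.

For $|x|\le b$, the argument of the logarithm has positive real part and modulus in $[e^{-1-1/a},2]$. Hence $\operatorname{Re}\varphi\in[-a,1+a]$ and $|\operatorname{Im}\varphi|\le\pi a/2$. It follows that $|\varphi|+|1-\varphi|\le1+(2+\pi)a\le1/(1-\lambda)$. Thus $|h(\varphi(x))|\le(1-\lambda)^{-|X|}$ on this disc.

Let $x_j=jr/\ell$, $z_j=\varphi(x_j)$ and $\Lambda_j=\prod_{i\ne j}\frac{1-x_i}{x_j-x_i}$. Hermite's formula for the interpolation error gives
$$h(1)-\sum_j\Lambda_jh(z_j)=\frac1{2\pi \mathrm i}\oint_{|x|=b}\frac{h(\varphi(x))}{x-1}\prod_{j=0}^{\ell}\frac{1-x_j}{x-x_j}\,dx.$$
Each factor of the product has modulus at most $(1-x_j)/(b-x_j)\le1/b$. The error is therefore at most $\frac{b^{-\ell}}{b-1}(1-\lambda)^{-|X|}$, and $\ell=O(\log(1/\beta))$ suffices. Finally,
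$$\sum_j|\Lambda_j|\le\sum_j\frac{(\ell/r)^\ell}{j!\,(\ell-j)!}=\frac{(2\ell/r)^\ell}{\ell!}\le(2e/r)^\ell.\qquad∎$$

Set $s=\sqrt{r\log(1/r)}$ and $\rho=1-s$, with $r_0$ small enough that $s\le\lambda$. Let $\zeta=c\varepsilon/n^3$ for a small constant $c$, and let $k=\lceil\log(1/\zeta)/s\rceil$, so that $\rho^k\le\zeta$.

Fix a node $v$, and write $I_S=\mathbf 1\{v\notin S\}$ and $I_A=\mathbf 1\{v\notin A\}$. We minimize the convex function $\Phi$ of (3) over the box $\Theta=[\log\frac1{1-\lambda},\log\frac1\lambda]^{N(v)}$.

**The loss controls the error.** By acyclicity, $\mathbb E[I_A\mid I_S,X]=I_Se^{-\theta^*(X)}$. With $D=\theta(X)-\theta^*(X)$, this gives
$$\Phi(\theta)-\Phi(\theta^*)=\mathbb E\big[I_S\,\rho^{|X|}\,\mathbf 1\{|X|\le k\}\,(e^D-1-D)\big].$$
For $\theta\in\Theta$, we have $|e^{-\theta(X)}-e^{-\theta^*(X)}|\le(1-\lambda)^{|X|}\min\{1,|D|\}$. Also, $1-\lambda\le\rho$, and $\min\{1,D^2\}\le3(e^D-1-D)$ for all real $D$. The sets with $|X|>k$ contribute at most $\rho^k\le\zeta$ to $e_v$. Therefore,
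$$e_v\le3\big(\Phi(\theta)-\Phi(\theta^*)\big)+\zeta.\tag{5}$$

**Estimating the gradient.** Let $\phi_u(X)=\mathbf 1\{u\in X,\,|X|\le k\}\,\rho^{|X|}e^{\theta(X)}$, which lies in $[0,\lambda^{-k}]$. Then
$$\partial_u\Phi(\theta)=\mathbb E[I_A\,\phi_u(X)]-\mathbb E\big[I_S\,\mathbf 1\{u\in X,\,|X|\le k\}\,\rho^{|X|}\big].$$
From one observed cascade, compute
$$\tilde X=\tilde A\cap N(v),\qquad \tilde I_S=1-\mathbf 1\{v\in\tilde S\}/r,\qquad \tilde I_A=1-\mathbf 1\{v\in\tilde A\}/r.$$
Given $(S,A)$, the last two variables have means $I_S$ and $I_A$, and they are independent of $\tilde X$.

Apply Lemma 9 with $\beta=\zeta\lambda^k$, and take $\psi$ from Lemma 6 with the present $\rho$ and $\zeta$. Our estimate of $\partial_u\Phi(\theta)$ is
$$g_u=\tilde I_A\sum_j\Lambda_j\,\phi_u\big(\tilde X^{(z_j/r)}\big)-\tilde I_S\,\frac\rho r\,\mathbf 1\{u\in\tilde X\}\,\psi\big(|\tilde X\setminus\{u\}|\big),$$
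where the algorithm performs the additional thinnings itself.

The first term has bias at most $\lambda^{-k}\beta\,\mathbb E[I_A(1-\lambda)^{-|X|}]\le\zeta$, because $e^{-\theta^*(X)}\le(1-\lambda)^{|X|}$. The second has bias at most $\zeta+\rho^k\le2\zeta$, where $\rho^k$ accounts for the omitted cutoff. Next, $\ell=O(k)$, $\kappa_\rho-1\le s/r=\gamma$, and $k\log(1/r)=O(\gamma\log(1/\zeta))$. Hence
$$|g_u|\le\Gamma:=r^{-1}\lambda^{-k}(2e/r)^\ell+r^{-2}\zeta^{-\gamma}=\zeta^{-O(\gamma)}.$$

**Optimization.** Run $M$ steps of projected gradient descent on $\Theta$, computing $g^t$ at the iterate $\theta^t$ from a fresh cascade. We use the standard regret bound [19]. For a convex domain of diameter $d$ and any vectors $g^t$ of Euclidean norm at most $G$, the step size $d/(G\sqrt M)$ ensures $\sum_t\langle g^t,\theta^t-\theta^*\rangle\le dG\sqrt M$. Here, $dG=O(n\Gamma)$.

By Azuma's inequality, with probability at least $1-\delta/n$, replacing each $g^t$ by its conditional mean changes this sum by $O(n\Gamma\sqrt{M\log(2n/\delta)})$. Replacing the conditional mean by $\nabla\Phi(\theta^t)$ changes it by $O(n\zeta M)$. By convexity, the average iterate $\bar\theta$ satisfies
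$$\Phi(\bar\theta)-\Phi(\theta^*)=O\Big(n\zeta+n\Gamma\sqrt{\log(2n/\delta)/M}\Big).$$
This is $O(n\zeta)$ for $M=\lceil(\Gamma/\zeta)^2\log(2n/\delta)\rceil\le(2n/\varepsilon)^{O(\gamma)}\log(2/\delta)$.

A union bound over $v$, together with (5) and Lemma 8, bounds the error by $O(n^3\zeta)$. This is at most $\varepsilon$ for small $c$. The output is $\lambda$-bounded because $\bar\theta\in\Theta$. The algorithm solves one linear program and takes $M$ gradient steps per node, so it runs in polynomial time for fixed $r$ and $\lambda$. ∎

### B.2 Proof of Theorem 3(b)

The star has a sink $v$ and sources $u_0,u_1,\dots,u_d$. The edge $(u_0,v)$ has probability $1-a$, and all other edges have probability $1/2$. A seed set consists of $u_0$ and a uniformly random $K$-element subset of the other sources, where $K$ has generating function $g$.

Let $J$ be the number of recorded seeds among $u_1,\dots,u_d$. The observation is a fixed randomized function of $(J,\mathbf 1\{v\in A\})$. With $z=1-r+rx$, the distribution of this pair is determined by
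$$\mathbb E[x^J]=g(z),\qquad \mathbb E[x^J\mathbf 1\{v\notin A\}]=a\,g(z/2).\tag{6}$$
To hide a change in $a$, we multiply $g$ by a function that is almost constant near 1, and almost equal to a different constant near $1/2$.

**The multiplier.** Let $r$ be small and let $k$ be a large integer. Put $s=\sqrt{r\log(1/r)}$, $\nu=(1-r)^2$ and $q=\nu/2$. On the open unit disc, define
$$f(y)=e^{-ks^2\sigma(y)}\Big(\frac{y-q}{1-qy}\Big)^k,\qquad U(y)=\frac r4\int_y^1f,\qquad \eta=U(q).$$
Since $|f|\le1$, its antiderivatives are Lipschitz and extend to the point 1. So $U$ is well defined and analytic, has real Taylor coefficients, and satisfies $|U|\le r/2$.

The function $f$ is positive on $(q,1)$. For $y\in[1-2s,1-s]$, we have $\sigma(y)\le2/s$ and
$$1-\frac{y-q}{1-qy}=\frac{(1+q)(1-y)}{1-qy}\le6s.$$
On that interval, $f(y)\ge e^{-2ks}(1-6s)^k\ge e^{-9ks}$. Consequently,
$$\tfrac14rs\,e^{-9ks}\le\eta\le\tfrac14r.\tag{7}$$

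**The instances.** Define
$$g_0(z)=\frac{r}{1-(1-r)z},\quad a_0=\frac12,\qquad\quad g_1(z)=g_0(z)\big(1+U(\nu z)\big),\quad a_1=\frac{1}{2(1+\eta)}.$$
By (7), both networks are $\lambda$-bounded if $r_0$ is small.

The Taylor coefficients of $U$ are at most $r/2$ in absolute value. So the $K$-th coefficient of $g_1-g_0$ has absolute value at most
$$\sum_{j\le K}r(1-r)^{K-j}\cdot\frac r2(1-r)^{2j}\le\frac12\,r(1-r)^K.$$
Each coefficient of $g_1$ is therefore between $1/2$ and $3/2$ times the corresponding coefficient of $g_0$. In particular, $g_1$ is a positive measure. We normalize it below.

**The observations are close.** The two differences of the functions in (6) are
$$g_0(z)\,U(\nu z)\qquad\text{and}\qquad a_1\,g_0(z/2)\,\big(U(qz)-U(q)\big).\tag{8}$$
Let $|x|\le3/2$. Then $|z|\le1+r/2$, so $|g_0(z)|\le2$ and $|g_0(z/2)|\le2$.

For the first difference, $\nu z$ lies in the disc with diameter $[\nu(1-5r/2),\nu(1+r/2)]\subset[1-6r,1)$. The segment from $\nu z$ to 1 thus stays in $D_{3r}$. There, (4) gives $\operatorname{Re}\sigma\ge1/(4r)$, and hence $|f|\le e^{-ks^2/(4r)}=r^{k/4}$.

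For the second difference, every $y$ on the segment from $q$ to $qz$ satisfies $|y-q|\le5r/4$ and $|1-qy|\ge3/4$. Hence $|f(y)|\le(5r/3)^k\le r^{k/4}$.

It follows that both functions in (8) are bounded by $r^{k/4}$ on $|x|\le3/2$. By Cauchy's estimate, the absolute values of their coefficients in $x$ sum to at most $3r^{k/4}$ each. The two measures of $(J,\mathbf 1\{v\in A\})$ are therefore within $\ell_1$-distance $9r^{k/4}$. Setting $x=1$ also gives $|g_1(1)-1|\le r^{k/4}$.

Now let $d=\lceil k\log(1/r)/r\rceil$. Restrict both $g_0$ and $g_1$ to $K\le d$, which removes mass at most $\frac32r^k$, and normalize them. This produces two valid instances whose observations are within total variation distance $O(r^{k/4})$. Distinguishing them with probability $9/10$ requires $\Omega(r^{-k/4})$ cascades.

**The influence functions are far apart.** In both instances, the seed set $\{u_0\}$ has probability at least $r/4$. The two values of $F_v^*(\{u_0\})$ differ by $a_0-a_1\ge\eta/4$. So every hypothesis has error at least
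$$\frac1{d+2}\cdot\frac r4\cdot\Big(\frac\eta8\Big)^2$$
in one of the instances. By (7), this exceeds $e^{-20ks}$ once $k$ is large in terms of $r$.

Given a small $\varepsilon$, take $k=\lfloor\log(1/\varepsilon)/(20s)\rfloor$. An $(\varepsilon,1/10)$-learner then distinguishes the two instances. Since $\log(1/r)/s=\gamma$, it needs $\Omega(r^{-k/4})=\Omega_r(\varepsilon^{-\gamma/80})$ cascades. This exceeds $\varepsilon^{-\gamma/100}$ for small $\varepsilon$. ∎

### B.3 Proof of Theorem 4

**Upper bound.** We use least squares with corrected moments, as in [3, 12]. Fix $v$. For $u,u'\in N(v)\cup\{v\}$, let
$$\Sigma_{uu'}=\Pr[u,u'\in A,\ v\notin S]=\Pr[u,u'\in A]-\Pr[u,u'\in A,\ v\in S].$$
For a weight vector $w$, let $y_v=1$ and $y_u=-w_{uv}$, so that $\|y\|_1\le2$. Then
$$\Psi(w):=y^\top\Sigma y=\mathbb E\big[\mathbf 1\{v\notin S\}\,(\mathbf 1\{v\in A\}-q_v(X))^2\big],$$
and $\Psi(w)-\Psi(w^*)=e_v$.

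Each of the two events in the difference defining $\Sigma_{uu'}$ involves $j\le3$ distinct nodes. Its probability is $r^{-j}$ times the probability of the same event for $(\tilde S,\tilde A)$. The resulting unbiased estimator has range and variance at most $r^{-3}$. By Bernstein's inequality, $O(r^{-3}\zeta^{-2}\log(2n/\delta))$ cascades estimate all entries, for all $v$, to within $\zeta$ with probability at least $1-\delta$.

The matrix $\Sigma$ is positive semidefinite. Semidefinite programming therefore finds a positive semidefinite $\hat\Sigma$ whose entries are within $2\zeta$ of the estimates. Then $|y^\top(\hat\Sigma-\Sigma)y|\le12\zeta$ for every feasible $w$. Minimizing the convex function $y^\top\hat\Sigma y$ to accuracy $\zeta$ over $w\ge0$, $\|w\|_1\le1$ gives $e_v\le25\zeta$. Take $\zeta=\varepsilon/(25n^2)$ and apply Lemma 8.

**Lower bound.** Consider a single edge $(u,v)$, with seed set either $\{u\}$ or $\{u,v\}$. In the first instance, $\Pr[S=\{u\}]=2\eta$ and $w_{uv}=1/2$. In the second, $\Pr[S=\{u\}]=3\eta$ and $w_{uv}=1/3$.

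In both instances, $v$ is recorded as an active non-seed with probability $r\eta$. The other two outcomes, in which $v$ is a recorded seed or is unrecorded, have probability $\Omega_r(1)$, and these probabilities differ by $r\eta$. So $H^2=O_r(\eta^2)$. Every hypothesis has error at least $\frac12\cdot2\eta\cdot(1/12)^2=\eta/144$ in one of the instances. Taking $\eta=145\varepsilon$ proves the claim. ∎

## C Proof of Theorem 5

Since $v\in R_v$, the proof of Theorem 1 needs $p_v(T)$ only for $T\ni v$. For such $T$,
$$p_v(T)=p(T)-\Pr[S\cap T=\emptyset,\ v\in A\setminus S].$$
Estimate $p(T)$ as before. Estimate the last probability by averaging
$$r_1^{-1}\,\mathbf 1\{v\in\tilde A\setminus\tilde S\}\,\psi(|\tilde S\cap T|).$$
The retention of a non-seed is independent of $\tilde S$ given $(S,A)$, so the bias is at most $\zeta$. The range of the estimator grows by a factor $1/r_1$, which multiplies the sample size by $r_1^{-2}$. Each $p_v(T)$ is now accurate to within $4\zeta$. Hence $|\hat L-L|\le10\zeta$, and the error is at most $21\zeta$. Take $\zeta=\varepsilon/21$.

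For the lower bound, consider the tree of Appendix A.2. Nodes of $B\cup C$ are active only when they are seeds, and nodes of $O$ are never seeds. The new observation model therefore amounts to including nodes of $B\cup C$ in $W$ with probability $r$, and nodes of $O$ with probability $r_1$. The proof conditions on $W$ and uses only the distribution of $|W\cap C|$, which is unchanged. ∎
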